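# Distribution-Free Theory for Significance in Scale Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Significance in Scale Space (SSS) marks the slopes and curvatures of an image that cannot be attributed to noise. Its current distribution theory is asymptotic and Gaussian, and treats one bandwidth and finitely many directions. We show that the resulting Type I error can tend to one under i.i.d. non-Gaussian noise. We then construct thresholds that are valid at every sample size, for every underlying image and every i.i.d. noise law, simultaneously over all pixels, directions and bandwidths. Validity needs no smoothness, moment or symmetry assumption. The main tool is a confidence envelope, computed from a single image, that majorizes the unobserved noise. For piecewise smooth images and a broad class of noise laws, the thresholds match to first order those of an oracle who knows the noise law, down to a bandwidth of one pixel. A refined threshold has asymptotically exact size at bandwidths above a power of the logarithm of the image size.

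## 1 Introduction

Which features of a smoothed data set are real? SiZer (Chaudhuri and Marron, 1999) addresses this question by testing derivatives at many bandwidths. Its target is the smoothed signal, so the signal itself need not be regular. SSS (Godtliebsen, Marron and Chaudhuri, 2004) does the same for slopes and curvatures of images. Both methods make a very large number of dependent tests. Hannig and Marron (2006) calibrated SiZer by extreme value theory, and Liu, Hannig and Marron (2025) did so for SSS.

The latter calibration, called advanced SSS, rests on a Gumbel limit for a Gaussian field at one direction and one bandwidth $h\asymp\sqrt{\log n}$, where the image is $n\times n$. The underlying model asks only for i.i.d. errors with finite variance. The central limit theorem does not close this gap. A window contains about $\log n$ effective observations, so the maximum depends on the whole noise law, as in Erdős and Rényi (1970). That law is unknown. It also cannot be estimated uniformly over images, because there is one unknown mean for each observation.

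We show that valid and sharp inference is possible nonetheless.

1. **Validity** (Theorems 1 and 2). With probability at least $1-\alpha$, all our confidence intervals for slopes and curvatures are correct, over all pixels, directions and bandwidths. This holds for every $n$, every image and every i.i.d. noise law.
2. **Size** (Theorems 3 and 4). Under centered Poisson noise, the Type I error of the Gaussian calibration tends to one. Above a polylogarithmic bandwidth, a refinement of our threshold has error tending exactly to $\alpha$, under conditions on the tails and on a pilot estimate.
3. **Power** (Theorems 5 and 6). Given a consistent pilot with bounded error, ignorance of the image costs a factor $1+o(1)$ for every unbounded noise law with finite variance. Under a tail condition, so does ignorance of the noise law, uniformly over $1\le h=o(n)$.

The closest earlier work is on multiscale testing. Dümbgen and Spokoiny (2001) obtained sharp results for Gaussian noise. Extensions by Gaussian approximation, such as König, Munk and Werner (2020), exclude small windows. Köhne and Mies (2025) remove that restriction in one dimension and allow dependence. Their test is optimal in rate, and is asymptotically valid for sub-Gaussian noise at levels below a bound that depends on the noise law. Arias-Castro et al. (2018) calibrate scans by permutation. They obtain exact level under the global null, and oracle power in exponential families for windows longer than the cube of the logarithm of the sample size. The local rank tests of Dümbgen (2002) are distribution-free, but concern monotonicity of the unsmoothed signal.

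Finite-sample resampling is also available for replicated observations with Gaussian or symmetric noise (Arlot, Blanchard and Roquain, 2010; Zinovev, 2026), and for linear models with exchangeable errors and fewer parameters than observations (Lei and Bickel, 2021; Guan, 2024). Here there are no replicates and the mean is unrestricted. Two older ideas lie behind our approach. Unequal means tend to make resampling conservative (R. Y. Liu, 1988), and a quantity that admits no two-sided inference may still admit a one-sided bound (Donoho, 1988). To our knowledge, the envelope of Theorem 1 and its consequences are new.

Section 2 constructs the procedure. Section 3 studies its size and power, and Section 4 discusses its limits. The proofs of the theorems are in the Appendix.

## 2 Field-wise Permutation Theory for SSS

Let $n\ge4$. We observe $Y=m+\varepsilon$ on $\{1,\dots,n\}^2$, where $m$ is an arbitrary fixed image. Color the pixels as on a checkerboard. Throughout, $\pi$ is a uniform random permutation of the pixels that preserves color, and $x_\pi=x\circ\pi$. The only assumption in this section is:

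**(E)** The law of $\varepsilon$ is invariant under color-preserving permutations.

All i.i.d. noise satisfies (E).

Fix a pixel $(i_0,j_0)$ and a bandwidth $1\le h\le 2n$. Write $x=i-i_0$ and $y=j-j_0$, and let $K_h$ be the Gaussian kernel with standard deviation $h$. Minimize
$$
\sum_{|x|,|y|\le4h}\bigl\{Y_{i,j}-a_{00}-a_*(-1)^{i+j}-a_{10}x-a_{01}y-a_{20}x^2-2a_{11}xy-a_{02}y^2\bigr\}^2K_h(x,y),\tag{1}
$$
where the sum is over pixels of the image. This is the local quadratic fit of SSS, with a truncated kernel and a separate intercept for each color. The minimizer is unique because every window contains a $4\times4$ square. The slope and curvature in a unit direction $(u,v)$ are estimated by
$$
u\hat a_{10}+v\hat a_{01}\qquad\text{and}\qquad u^2\hat a_{20}+2uv\hat a_{11}+v^2\hat a_{02}.
$$
Away from the boundary, the slope weights are the usual multiples of $(ux+vy)K_h(x,y)$.

Call an image $w$ a *filter* if $\|w\|_2=1$ and $w$ sums to zero on each color. After standardization, each estimate above is $\langle w,Y\rangle$ for a filter $w$, and its target is $\langle w,m\rangle$. For a nonempty set $W$ of filters, put
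$$
T_W(x)=\sup_{w\in W}|\langle w,x\rangle| .
$$
Simultaneous inference requires an upper confidence bound for $T_W(\varepsilon)$.

For an integrable random variable $S$, define
$$
q_\alpha(S)=\min\{t:P(S>t)\le\alpha\},\qquad U_\alpha(S)=\frac1\alpha\int_0^\alpha q_a(S)\,da\ \ge\ q_\alpha(S).
$$
The functional $U_\alpha$ is monotone, subadditive and positively homogeneous (Rockafellar and Uryasev, 2002). Hölder's inequality gives $|U_\alpha(S)|\le\alpha^{-1/p}\|S\|_p$.

### 2.1 An Envelope for the Noise

For $x\in\mathbb R^M$, let $\bar x$ be its mean and $x^\downarrow$ its nonincreasing rearrangement. Put $S_k(x)=\sum_{l\le k}(x_l^\downarrow-\bar x)$, and write $x\prec z$ if $S_k(x)\le S_k(z)$ for all $k$. This is majorization after centering. It holds exactly when $x-\bar x$ is a convex combination of permutations of $z-\bar z$ (Marshall, Olkin and Arnold, 2011).

Call a seminorm $\nu$ a *spread* if it is permutation invariant and vanishes on constants. Then
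$$
x\prec z\quad\Longrightarrow\quad\nu(x)\le\nu(z).\tag{2}
$$
The range and the standard deviation $s(x)=M^{-1/2}\|x-\bar x\|_2$ are spreads.

Suppose we see residuals $R=b+\varepsilon\in\mathbb R^M$, with $b$ unknown. Permuting $R$ itself is not valid. For example, let $\varepsilon$ have entries $1$ and $-1$ in two random positions and zeros elsewhere. Let half the entries of $b$ be $1/2$ and half be $-1/2$. With probability above $1/4$, the largest pairwise difference of $R$ is only half that of $\varepsilon$, and permutation changes neither. The residuals must therefore be enlarged.

Fix $\gamma\in(1/2,1)$ and $\beta\in(0,1)$, and set
$$
D(k)=\min(k,M-k)^\gamma,\qquad d_k=D(k)-D(k-1),\quad 1\le k\le M.
$$
The vector $d$ is nonincreasing, has range $2$, and satisfies $S_k(d)=D(k)$. With $\tau$ a uniform permutation of $\{1,\dots,M\}$, define
$$
B(x)=\max_{1\le k<M}\frac{\bigl|\sum_{l\le k}(x_l-\bar x)\bigr|}{D(k)},\qquad \kappa(x)=U_\beta\bigl(B(x\circ\tau)\bigr).
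$$
Then $\kappa$ is a spread. Lemma 1 in the Appendix shows that the constant $\kappa(d)$ is $O(\beta^{-1/2}M^{\gamma-1})$. When $\kappa(d)<1$, the *envelope* of $R$ is
$$
Z=R^\downarrow+\lambda d,\qquad\lambda=\frac{\kappa(R)}{1-\kappa(d)}.\tag{3}
$$

**Theorem 1.** *Let $b\in\mathbb R^M$ be arbitrary, let $\varepsilon$ be any exchangeable random vector, and suppose $\kappa(d)<1$. The envelope $Z$ of $R=b+\varepsilon$ satisfies*
$$
P(\varepsilon\prec Z)\ge1-2\beta .
$$

The proof is in Appendix A.1. The enlargement needed to cover $\varepsilon$ depends on the size of $b$, and the enlargement needed to cover $b$ depends on the size of $\varepsilon$. Solving these two inequalities together eliminates both unknown sizes.

### 2.2 Significance of Slopes and Curvature

Let $\hat m$ be any *pilot* whose values on each color are computed from the data on the other color, as in self-supervised denoising (Batson and Royer, 2019). The choice $\hat m=0$ is allowed. Put $b=m-\hat m$ and $R=Y-\hat m=b+\varepsilon$.

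Form an image $Z$ by applying (3) to each color of $R$, placing the values on that color in any fixed order. If $\kappa(d)\ge1$ for either color, all thresholds below are set to $\infty$. For images, $x\prec z$ means that the relation holds on both colors. Define
$$
c_\alpha(z;W)=U_\alpha\bigl(T_W(z_\pi)\bigr),\qquad c^*_\alpha(z;W)=\sup_{x\prec z}q_\alpha\bigl(T_W(x_\pi)\bigr),\tag{4}
$$
where only $\pi$ is random. The map $c_\alpha(\cdot\,;W)$ is a seminorm. It is invariant under color-preserving permutations and vanishes on images that are constant on each color. Hence it is monotone for $\prec$, and $c_\alpha^*\le c_\alpha$.

**Theorem 2.** *Assume (E). Let $W_1,W_2,\dots$ be fixed sets of filters, and let the levels $\alpha_\ell>0$ satisfy $4\beta+\sum_\ell\alpha_\ell\le\alpha$. Let $t_\ell$ be either $c_{\alpha_\ell}(Z;W_\ell)$ or $c^*_{\alpha_\ell}(Z;W_\ell)$. For every $n$, every image $m$ and every pilot,*
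$$
P\bigl\{|\langle w,Y\rangle-\langle w,m\rangle|\le t_\ell\ \text{ for all }\ell\text{ and all }w\in W_\ell\bigr\}\ge1-\alpha .
$$

The proof is in Appendix A.2. Applying the theorem to dyadic bands of bandwidths gives the following procedure.

**Algorithm 1. Distribution-Free SSS**

1. **Input:** the data $Y$, a level $\alpha$, and a pilot $\hat m$.
2. Form the envelope $Z$ of $Y-\hat m$ with $\beta=\alpha/8$.
3. Let $J=\lceil\log_2n\rceil$. For $1\le\ell\le J$, put $r_\ell=\min(\ell,J+1-\ell)$ and $\alpha_\ell=\alpha/\{8r_\ell(r_\ell+1)\}$.
4. Separately for slopes and for curvatures, let $W_\ell$ contain the filters for all pixels, all directions and all $h\in[2^{\ell-1},2^\ell]$. Compute $t_\ell=c_{\alpha_\ell}(Z;W_\ell)$.
5. **Output:** each $w\in W_\ell$ with $|\langle w,Y\rangle|>t_\ell$, with the sign of $\langle w,Y\rangle$.

At a given bandwidth, a pixel is a *peak* if its curvature is significantly negative in every direction, and a *hole* if it is significantly positive in every direction. It is a *saddle* if both signs are significant. Otherwise it is a *ridge* if some curvature is significantly negative, and a *valley* if some curvature is significantly positive.

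**Corollary 2.1.** *Under (E), with probability at least $1-\alpha$, the following holds at all pixels and bandwidths for the fit (1) to the noise-free image $m$. Every slope reported by Algorithm 1 has the reported sign. The Hessian is negative definite at every peak, positive definite at every hole, and indefinite at every saddle. It has a negative eigenvalue at every ridge and a positive eigenvalue at every valley.*

*Proof.* The levels of the slope and curvature bands sum to at most $\alpha/2$, and $4\beta=\alpha/2$. On the event in Theorem 2, each reported sign is the sign of $\langle w,m\rangle$. ∎

The quantities $\kappa(R)$, $\kappa(d)$ and $c_{\alpha_\ell}(Z;W_\ell)$ may be replaced by Monte Carlo upper confidence bounds, whose failure probabilities are added to $\alpha$. Each is $U_a(S)$ for a variable $S$ in a known interval $[0,A]$. By the Dvoretzky–Kiefer–Wolfowitz inequality, its empirical version from $N$ draws is accurate to $A\xi/a$ with probability at least $1-2e^{-2N\xi^2}$.

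## 3 Statistical Properties

Now let $n\to\infty$, with errors i.i.d. from a fixed law $F$ with mean zero and variance $\sigma^2\in(0,\infty)$. Let $X\sim F$. The following conditions are used only to show that the thresholds are sharp.

**(P)** The pilot error satisfies $\|b\|_\infty=O_P(1)$ and $\|b\|_2/n=o_P(1)$.

**(T)** For each $\eta\in(0,1)$ there is a finite $K(\eta)\ge\sigma$ such that, for each sign,
$$
P(\pm X>(1+\eta)t)\le\tfrac14P(\pm X>t)\qquad\text{for all }t\ge K(\eta).
$$

**(T+)** Condition (T) holds with $K(\eta)\le C\eta^{-\rho}$ for some $C,\rho>0$.

Condition (T+) covers bounded, Gaussian, Laplace, Poisson, negative binomial, gamma and Weibull laws, after centering. Condition (T) also covers the lognormal.

Condition (P) allows edges. Let $m_{i,j}=f(i/n,j/n)$, where $f$ is bounded and is Lipschitz on each of finitely many regions bounded by finitely many rectifiable curves. Divide the image into blocks of side about $n^{2/3}$. Let $\hat m$ at a pixel be the mean of the data of the opposite color in its block. By Chebyshev's inequality, the largest of these block means of the noise is $O_P(n^{-1/3})$ in absolute value. Only a fraction $O(n^{-1/3})$ of the blocks meet a curve. Thus (P) holds, with $\|b\|_2/n=O_P(n^{-1/6})$.

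### 3.1 Type I Error

Liu, Hannig and Marron (2025) test slopes on a central $g\times g$ grid, with $h=\sqrt{\log g}/C_0$ for a constant $C_0>0$. Their statistic $\tilde T_{l,k}$ has untruncated weights $(ux+vy)K_h(x,y)$ and is standardized to have variance one. The critical value in their Theorem 2 and its corollary is $(2+o(1))\sqrt{\log g}$.

**Theorem 3.** *Let $m=0$, $\sigma=1$ and $n/2\le g\le n$. Suppose that $\Lambda(t)=\log Ee^{tX}$ is finite for all $t$, and that $\Lambda(t)+\Lambda(-t)>t^2$ for $t\neq0$. For every $C_0$ and every direction, there is $y>2$ such that*
$$
P\Bigl\{\max_{l,k}\tilde T_{l,k}>y\sqrt{\log g}\Bigr\}\to1 .
$$
*In particular, the Gaussian critical value has Type I error tending to one.*

The proof is in Appendix A.3. A standardized Poisson variable of any mean $\theta$ qualifies, since $\Lambda(t)+\Lambda(-t)=2\theta\{\cosh(t/\sqrt\theta)-1\}$. Theorem 3 does not contradict the cited limit theorems, which are stated for Gaussian fields.

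Our error is at most $\alpha$ for every $n$. The next theorem shows that the level can be used in full asymptotically.

**Theorem 4.** *Assume (T+), (P) and $\|b\|_2/n=o_P(1/\log n)$. Let $W=W_n$ consist of $n^{O(1)}$ filters, each with $\|w\|_\infty\le(\log n)^{-3\rho-13}$. Take $\beta=1/\log n$. Then*
$$
P\bigl\{T_W(\varepsilon)>c^*_{\alpha-4\beta}(Z;W)\bigr\}\to\alpha .
$$

The proof is in Appendix A.4. Every SSS filter satisfies $\|w\|_\infty\le C/h$ (Lemma 3). So Theorem 4 covers all pixels together with any polynomial-size grid of directions and bandwidths, from a power of $\log n$ up to $n$.

### 3.2 Power Analysis

We first compare our threshold with the one that would be computed from the true noise values.

**Theorem 5.** *Let $F$ have finite variance and unbounded support. Assume (P) and fix $\beta$. There are random variables $\eta_n\to0$ in probability such that, for all sets $W$ of filters and all $\alpha\in(0,1)$ at once,*
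$$
|c_\alpha(Z;W)-c_\alpha(\varepsilon;W)|\le\eta_n\,c_\alpha(\varepsilon;W)
$$
*with probability tending to one.*

The proof is in Appendix A.5. No condition is placed on the number, width or shape of the filters. The proof also covers poor pilots: if only $\|b\|_2/n=O_P(1)$, then
$$
c_\alpha(Z;W)\le(1+o_P(1))\,c_\alpha(\varepsilon;W)+c_\alpha(b;W).
$$

There are two stronger benchmarks. The first is $Q_\alpha(W)=q_\alpha(T_W(\varepsilon))$, the exact critical value when $F$ is known. The second is the realized value $T_W(\varepsilon)$, which is the smallest threshold for which all the intervals are correct.

**Theorem 6.** *Assume the conditions of Theorem 5, and fix $\alpha\in(0,1)$.*

*(a) Under (T), for any sets of filters $W=W_n$ with $ET_W(\varepsilon)\to\infty$,*
$$
\frac{c_\alpha(Z;W)}{T_W(\varepsilon)}\to1\qquad\text{and}\qquad\frac{c_\alpha(Z;W)}{Q_\alpha(W)}\to1\qquad\text{in probability.}
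$$

*(b) Under (T+), for any sequence $2\le\bar h_n=o(n)$, the slope and curvature thresholds of Algorithm 1 satisfy*
$$
\max_{\ell:\,2^\ell\le\bar h_n}\frac{t_\ell}{Q_\alpha(W_\ell)}\le1+o_P(1).
$$

The proof is in Appendix A.6. The oracle in (b) knows $F$ and spends the whole level $\alpha$ on a single band. Algorithm 1 matches it on all these bands at once, including the finest, where no normal approximation applies. Since $\langle w,\varepsilon\rangle=O_P(1)$ for any one filter, a given feature in such a band with $|\langle w,m\rangle|\ge(1+\xi)Q_\alpha(W_\ell)$, for fixed $\xi>0$, is reported with probability tending to one.

## 4 Discussion

One image does not determine its noise law, but it does give an upper confidence bound on the noise in the majorization order. This suffices to calibrate SSS in finite samples, and the bound is tight enough to retain oracle thresholds. Theorems 1, 2, 4, 5 and 6(a) do not use the geometry of the filters. They therefore apply also to one-dimensional SiZer, to volume data, and to other families of contrasts.

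Assumption (E) cannot be replaced by independence and zero means. Under that model, any prescribed image can be observed with probability arbitrarily close to one when $m=0$, by giving each error a rare compensating value. No useful test is then valid, as in Bahadur and Savage (1956). Our results do not cover spatially correlated noise, or counts whose variance changes with the signal.

Three questions remain. We do not know an efficient algorithm for $c^*_\alpha$, and the threshold $c_\alpha$ of Algorithm 1 is shown to be optimal only to first order. Exact asymptotic size is not proved at the finest bandwidths. For power-law tails we have Theorem 5 but not Theorem 6. Finite-sample power has not been studied numerically here.

## Appendix A Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line.

### A.1 Proof of Theorem 1

Relabel the coordinates so that $b$ is nonincreasing. Condition on $e=\varepsilon^\downarrow$. We may then take $\varepsilon=e\circ\tau$ with $\tau$ uniform. The vector $R=b+e\circ\tau$ is a rearrangement of $e+b\circ\tau^{-1}$. The first $k$ entries of any rearrangement sum to at most the $k$ largest entries. Hence, for all $k$,
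$$
S_k(R)\ge S_k(b)-D(k)B(e\circ\tau),\qquad S_k(R)\ge S_k(e)-D(k)B(b\circ\tau^{-1}).
$$

Since $U_\beta\ge q_\beta$, with probability at least $1-2\beta$ we have both
$$
B(e\circ\tau)\le\kappa(e)\qquad\text{and}\qquad B(b\circ\tau^{-1})\le\kappa(b).
$$
Put $\lambda_0=\max\{\kappa(e),\kappa(b)\}$, which is finite. Both $R^\downarrow$ and $d$ are nonincreasing, so $S_k(R^\downarrow+td)=S_k(R)+tD(k)$ for $t\ge0$. On the event above, it follows that
$$
b\prec R^\downarrow+\lambda_0d\qquad\text{and}\qquad e\prec R^\downarrow+\lambda_0d .
$$

Apply (2) to both relations with $\nu=\kappa$. This gives $\lambda_0\le\kappa(R)+\lambda_0\kappa(d)$, so $\lambda_0\le\lambda$. Therefore $e\prec R^\downarrow+\lambda_0d\prec Z$. ∎

The following lemma controls the size of the enlargement.

**Lemma 1.** *For all $x\in\mathbb R^M$, $\kappa(x)\le C_\gamma\beta^{-1/2}s(x)$. Also $s(d)=O(M^{\gamma-1})$.*

*Proof.* Let $A_k=\sum_{l\le k}(x_{\tau(l)}-\bar x)$ and $s=s(x)$. The sequence $V_k=A_k/(M-k)$, $0\le k<M$, is a martingale. Since $EA_k^2=k(M-k)s^2/(M-1)$,
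$$
EV_k^2-EV_{k-1}^2=\frac{Ms^2}{(M-1)(M-k)(M-k+1)}\le\frac{s^2}{(M-k)^2}.
$$
For positive nonincreasing weights $a_k$, the inequality of Chow (1960) states that
$$
t^2P\Bigl(\max_ka_kV_k^2\ge t^2\Bigr)\le\sum_ka_k\,(EV_k^2-EV_{k-1}^2).
$$
Take $a_k=(M-k)^2k^{-2\gamma}$, and repeat the argument with the order of the coordinates reversed. We obtain
$$
P\{B(x\circ\tau)\ge t\}\le2s^2t^{-2}\sum_{k\ge1}k^{-2\gamma}.
$$
Thus $q_a(B(x\circ\tau))\le Csa^{-1/2}$, and integration over $a\in(0,\beta)$ proves the first claim. The second follows from $|d_k|\le\min(k,M+1-k)^{\gamma-1}$. ∎

### A.2 Proof of Theorem 2

Condition on the noise on one color. On the other color, $b$ is then fixed and $\varepsilon$ is exchangeable. Theorem 1, applied to each color, gives $P(\varepsilon\prec Z)\ge1-4\beta$.

For a fixed image $x$, let $k_\ell(x)=q_{\alpha_\ell}(T_{W_\ell}(x_\pi))$. This function is invariant under color-preserving permutations. By (E), with $\pi$ independent of $\varepsilon$,
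$$
P\{T_{W_\ell}(\varepsilon)>k_\ell(\varepsilon)\}=P\{T_{W_\ell}(\varepsilon_\pi)>k_\ell(\varepsilon)\}\le\alpha_\ell .
$$
When $\varepsilon\prec Z$, we have $k_\ell(\varepsilon)\le c^*_{\alpha_\ell}(Z;W_\ell)\le t_\ell$ for every $\ell$. A union bound completes the proof. ∎

### A.3 Proof of Theorem 3

Put $L=\log g$. Let $\psi(z)$ be the positive multiple of $(uz_1+vz_2)e^{-|z|^2/2}$ with $\int\psi^2=1$. The grid contains $g^{2-o(1)}$ disjoint squares of half-width $L^2$. For the square centered at $p$, define
$$
V_p=h^{-1}\sum_{\|z\|_\infty\le L^2}\psi(z/h)\,\varepsilon_{p+z}.
$$
These variables are i.i.d. Uniformly in $p$, we have $\tilde T_p=(1+o(1))(V_p+V_p')$, where $V_p'$ collects the pixels outside the square and has variance $O(e^{-cL^3})$. Chebyshev's inequality gives $\max_p|V_p'|=o_P(1)$.

Recall that $h^2=L/C_0^2$, and note that $|\Lambda(t)|\le Ct^2$ on bounded sets. Convergence of Riemann sums gives
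$$
\frac1L\log Ee^{t\sqrt LV_p}\to\Psi(t)=C_0^{-2}\int\Lambda\bigl(tC_0\psi(z)\bigr)\,dz .
$$
The function $\Psi$ is finite and differentiable. Since $\psi$ is odd, the hypothesis gives $\Psi(t)>t^2/2$ for $t\ne0$.

Consequently $\Psi^*(y)=\sup_t\{ty-\Psi(t)\}$ is finite and continuous, and the supremum is attained. At $y=2$, the maximizer is either $t=0$, with value $0$, or a nonzero $t$, with value below $2t-t^2/2\le2$. So $\Psi^*(2)<2$. Choose $2<y<y'<y''$ with $\Psi^*(y'')<2$.

The lower bound of the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) gives
$$
P(V_p>y'\sqrt L)\ge g^{-\Psi^*(y'')-o(1)}.
$$
There are $g^{2-o(1)}$ independent trials, so some $V_p$ exceeds $y'\sqrt L$ with probability tending to one. ∎

### A.4 Proof of Theorem 4

Write $L=\log n$, $T=T_W$ and $\delta=L^{-3\rho-13}$. Let $G$ be an image of independent standard normal variables. We use two results from Chernozhukov, Chetverikov and Kato (2017).

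- **Normal approximation** (their Proposition 2.1). Let $V_1,\dots,V_N$ be independent centered vectors in $\mathbb R^k$, and let $A\ge1$. Suppose that, for every coordinate $j$, we have $N^{-1}\sum_pEV_{pj}^2\ge1$, $N^{-1}\sum_pE|V_{pj}|^{2+i}\le A^i$ for $i=1,2$, and $Ee^{|V_{pj}|/A}\le2$ for all $p$. Then $N^{-1/2}\sum_pV_p$ and the Gaussian vector with the same covariance give each rectangle probabilities that differ by at most $C\{A^2\log^7(kN)/N\}^{1/6}$.
- **Nazarov's inequality** (their Lemma A.1). In our setting it gives $\sup_uP(|T(G)-u|\le t)\le Ct\sqrt L$.

*Step 1: the envelope.* Iterating (T+) $\lceil2L\rceil$ times with $\eta=1/L$ shows that $\|\varepsilon\|_\infty=O_P(L^\rho)$. On each color, $s(\varepsilon)=\sigma+O_P(1/n)$, and Lemma 1 gives $\lambda=O_P(\sqrt L)$. Thus, on each color, $s(Z)\le\sigma+o_P(1/L)$ and the range of $Z$ is $o_P(L^{\rho+1})$.

Let $\mathcal X$ be the set of images that are centered on each color, are bounded by $L^{\rho+1}$, and have standard deviation at most $\sigma+\omega_n/L$ on each color. Choose $\omega_n\to0$ slowly enough. By (2), with probability tending to one, every centered $x\prec Z$ lies in $\mathcal X$. With probability tending to one, the centered noise also lies in $\mathcal X$ and has both standard deviations at least $\sigma-\omega_n/L$.

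*Step 2: replacing the permutation by independent draws.* All bounds in this step and the next are uniform over $x\in\mathcal X$. Form an image $x^\circ$ by drawing each entry independently from the entries of $x$ of the same color. Sort within colors and put $y=(x^\circ)^\downarrow-x^\downarrow$. With $\pi$ independent of $y$, we may realize
$$
x^\circ=(x^\downarrow)_\pi+y_\pi .
$$
We have $\|y\|_\infty\le2L^{\rho+1}$. On each color, the mean of $|y|$ is the $L^1$ distance between the two empirical distribution functions, and so has expectation $O(L^{\rho+1}/n)$. Hence $s(y)\le n^{-1/4}$ with probability tending to one.

The entries of a randomly permuted vector are negatively associated (Joag-Dev and Proschan, 1983). So the moment generating function of a weighted sum with weights of one sign is at most that for independent entries, and Bernstein's inequality applies. Center $y$ on each color, and split each $w$ by color and sign. A union bound gives, with probability tending to one,
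$$
T(y_\pi)\le C\bigl(n^{-1/4}\sqrt L+\delta L^{\rho+2}\bigr)=o(1/L).
$$
Also $T(G)=O_P(\sqrt L)$. Taking $G$ independent of $x^\circ$, we conclude that
$$
\bigl|T(x^\circ+L^{-2}G)-T((x^\downarrow)_\pi)\bigr|\le1/L
$$
with probability tending to one.

*Step 3: normal approximation.* Apply the first cited result with $N=n^2$ and
$$
V_p=n\,(L^2x_p^\circ+G_p)\,(w_p)_{w\in W}.
$$
Its conditions hold with $A=Cn\delta L^{3\rho+9}$, so the error is $O(L^{-1/6})$. We may therefore replace $x^\circ+L^{-2}G$ by independent Gaussian entries with the same variances.

By Anderson's inequality, increasing these variances stochastically increases the seminorm $T$. The standard deviations are at most $\sigma+o(1/L)$. By Nazarov's inequality, multiplying $T(G)$ by $1+o(1/L)$ or shifting it by $O(1/L)$ changes its distribution function by $o(1)$ uniformly. Hence, uniformly in $u$,
$$
P\{T(x_\pi)>u\}\le P\{\sigma T(G)>u\}+o(1).\tag{5}
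$$
If both standard deviations of $x$ are at least $\sigma-\omega_n/L$, the same argument shows that the two probabilities in (5) differ by $o(1)$.

*Step 4: conclusion.* Fix $0<\alpha'<\alpha$ and choose $u_n$ with $P\{\sigma T(G)>u_n\}=\alpha'$. By Step 1 and (5), $c^*_{\alpha-4\beta}(Z;W)\le u_n$ with probability tending to one. The two-sided form of (5), applied conditionally on the sorted noise values, gives $P\{T(\varepsilon)>u_n\}\to\alpha'$. So the error probability has lower limit at least $\alpha'$. Let $\alpha'\uparrow\alpha$. Theorem 2 gives the matching upper bound. ∎

### A.5 Proof of Theorem 5

Put $\nu=c_\alpha(\cdot\,;W)$. For a color $j\in\{0,1\}$, let $x^{(j)}$ equal $x$ on that color and zero elsewhere, and let $d^{(j)}$ be the vector $d$ placed on that color. The triangle inequality and permutation invariance give
$$
|\nu(Z)-\nu(\varepsilon)|\le\nu(b)+\sum_j\lambda_j\nu(d^{(j)})\le\sum_j\bigl\{\nu(b^{(j)})+\lambda_j\nu(d^{(j)})\bigr\}.
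$$
Lemma 1 gives $\lambda_j=O_P(1)$. Also $\nu(\varepsilon^{(j)})\le\nu(\varepsilon)$, because $\varepsilon^{(j)}\prec\varepsilon$.

We may thus work on one color, with $M$ pixels, where $\nu$ is a spread. Both $b$ and $d$ have range $O_P(1)$ and standard deviation $o_P(1)$. It suffices to show that any such vector $x$ satisfies $\nu(x)\le o_P(1)\,\nu(\varepsilon)$, uniformly over all spreads $\nu$.

Let $\mathbf 1_k$ consist of $k$ ones followed by zeros. Average the $k$ largest entries of $\varepsilon$, and separately average the others. This shows that
$$
\frac{M\,S_k(\varepsilon)}{k(M-k)}\,\mathbf 1_k\prec\varepsilon .
$$
The same holds for $-\varepsilon$. Moreover $\nu(\mathbf 1_k)=\nu(\mathbf 1_{M-k})$. Put
$$
H_k=\frac{\max\{S_k(\varepsilon),S_k(-\varepsilon)\}}k,
$$
which is nonincreasing in $k$. When $\varepsilon$ is not constant, we obtain $\nu(\mathbf 1_k)\le\nu(\varepsilon)/H_{\min(k,M-k)}$.

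Up to a constant vector, $x^\downarrow=\sum_{k<M}(x_k^\downarrow-x_{k+1}^\downarrow)\mathbf 1_k$, with nonnegative coefficients. Fix $\theta\in(0,1/2)$. The coefficients with $\min(k,M-k)\le\theta M$ sum to at most the range of $x$. The others telescope, and by Chebyshev's inequality they sum to at most $2s(x)/\sqrt\theta$. Therefore
$$
\nu(x)\le\nu(\varepsilon)\left\{\frac{\operatorname{range}(x)}{H_{\lfloor\theta M\rfloor}}+\frac{2s(x)}{\sqrt\theta\,H_{\lfloor M/2\rfloor}}\right\}.\tag{6}
$$
The expression in braces does not depend on $\nu$.

The empirical quantile function of the noise converges in $L^1$ to that of $F$, in probability. Hence, for each $\theta\in(0,1/2]$,
$$
H_{\lfloor\theta M\rfloor}\to\max\{U_\theta(X),U_\theta(-X)\}.
$$
The limit is positive at $\theta=1/2$. It tends to infinity as $\theta\downarrow0$, because $F$ is unbounded. Let $n\to\infty$ and then $\theta\downarrow0$ in (6). ∎

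### A.6 Proof of Theorem 6

The next lemma uses a weighted form of the convex Poincaré inequality of Bobkov and Götze (1999), followed by a standard moment argument; compare Adamczak and Strzelecki (2019). We prove the version needed here. Note that (T) makes all moments of $X$ finite.

**Lemma 2.** *Assume (T). Let $W$ be any set of filters, and put $T=T_W(\varepsilon)$ and $\mu=ET$. For each $p\in\{2,4,8,\dots\}$ there is $C_p>1$, depending only on $p$, such that for $0<\eta\le1/C_p$,*
$$
\operatorname{sd}(T)+\|(T-\mu)_+\|_p\le C_p\{K(\eta)+\eta\mu\}.
$$

*Proof.* Write $K=K(\eta)$. We first show that, for any convex function $\varphi$ of polynomial growth and any choice $\varphi'$ of subgradients,
$$
\operatorname{Var}\varphi(X)\le C\,E\bigl[\varphi'(X)^2(K^2+\eta^2X^2)\bigr].\tag{7}
$$

Let $x_0$ be a median of $X$, so that $|x_0|\le\sigma\le K$. Since $\varphi'$ is monotone, $\varphi'(x_0)^2\le2E\varphi'(X)^2$. Subtracting the tangent line at $x_0$ therefore affects only the constant in (7). So assume $\varphi(x_0)=\varphi'(x_0)=0$.

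Put $\varphi_+(x)=\varphi(\max(x,K))-\varphi(K)$, and define $\varphi_-$ in the same way to the left of $-K$. Convexity gives
$$
0\le\varphi(x)\le2K|\varphi'(x)|+\varphi_+(x)+\varphi_-(x),\qquad
\varphi_\pm(x)\le\varphi_\pm\Bigl(\frac x{1+\eta}\Bigr)+\eta|x\varphi'(x)| .
$$
By (T),
$$
E\varphi_+\Bigl(\frac X{1+\eta}\Bigr)^2=\int_K^\infty P\{X>(1+\eta)t\}\,d(\varphi_+^2)(t)\le\frac14E\varphi_+(X)^2 .
$$
It follows that $\|\varphi_+(X)\|_2\le2\eta\|X\varphi'(X)\|_2$. The same holds for $\varphi_-$, and (7) follows.

By the Efron–Stein inequality, (7) extends to convex functions $f$ of the whole image:
$$
\operatorname{Var}f(\varepsilon)\le C\,E\sum_i(\partial_if(\varepsilon))^2(K^2+\eta^2\varepsilon_i^2).\tag{8}
$$
The function $T_W$ has a subgradient in the closure of $W\cup(-W)$ at every point. Put $V^2=\sup_{w\in W}\sum_iw_i^2\varepsilon_i^2$, and let $\zeta$ be an image of independent random signs. Jensen's inequality and symmetrization give, for $p\ge2$,
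$$
\|V\|_p\le\|T_W(\zeta\varepsilon)\|_p\le2\|T\|_p .
$$

Write $\Delta_p=\|(T-\mu)_+\|_p$. Taking $f=T_W$ in (8) gives
$$
\Delta_2\le\operatorname{sd}(T)\le C(K+\eta\|T\|_2).
$$
For $q\ge2$, take $f=(T_W-\mu)_+^q$. Hölder's inequality gives
$$
\Delta_{2q}^{2q}\le\Delta_q^{2q}+Cq^2\Delta_{2q}^{2q-2}(K+\eta\|T\|_{2q})^2 .
$$
Since $\Delta_q\le\Delta_{2q}$, this implies $\Delta_{2q}^2\le\Delta_q^2+Cq^2(K+\eta\|T\|_{2q})^2$. By induction and $\|T\|_p\le\mu+\Delta_p$,
$$
\operatorname{sd}(T)+\Delta_p\le C_p'(K+\eta\mu+\eta\Delta_p).
$$
The last term is absorbed into the left side when $\eta\le1/(2C_p')$. ∎

*Proof of Theorem 6(a).* Since $\mu\to\infty$ and $\eta$ is arbitrary, Lemma 2 gives $\operatorname{sd}(T)=o(\mu)$. Hence $T/\mu\to1$ in probability and $Q_\alpha(W)/\mu\to1$. Moreover,
$$
|c_\alpha(\varepsilon;W)-\mu|^2\le\alpha^{-1}E_\pi\{T_W(\varepsilon_\pi)-\mu\}^2,
$$
and the right side has expectation $\operatorname{Var}(T)/\alpha=o(\mu^2)$. Theorem 5 completes the proof. ∎

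**Lemma 3.** *Every SSS filter satisfies $\|w\|_\infty\le C/h$. Under the conditions of Theorem 6(b), the means $\mu_\ell=ET_{W_\ell}(\varepsilon)$ of the bands with $2^\ell\le\bar h_n$ satisfy $\min_\ell\mu_\ell\to\infty$, and $\mu_\ell\ge c\sqrt{r_\ell}$ for large $n$.*

*Proof.* On its window, a filter from (1) has the form $e^{-(x^2+y^2)/(2h^2)}\langle\theta,f\rangle$ for some $\theta\in\mathbb R^7$, where
$$
f=\bigl(1,\ (-1)^{i+j},\ x/h,\ y/h,\ x^2/h^2,\ xy/h^2,\ y^2/h^2\bigr).
$$
The vector $f$ is bounded on the window, so $\|w\|_\infty\le C|\theta|$. The window contains a square of side $\lfloor h/8\rfloor$ with a corner at its center. Summed over such a square, $h^{-2}\sum e^{-(x^2+y^2)/h^2}ff^{\mathsf T}$ has a positive definite limit as $h\to\infty$. Thus $1=\|w\|_2^2\ge ch^2|\theta|^2$ for large $h$. For bounded $h$, use $\|w\|_\infty\le1$. This proves the first claim.

Now fix a direction, and take $h=2^{\ell-1}$ and $r=r_\ell$. The image contains $\lfloor n/(8h+2)\rfloor^2$ disjoint full windows. Their responses are i.i.d. copies of a variable $S$ with variance $\sigma^2$. Both $h$ and $n/h$ are at least $2^{r-1}$. For $r$ above a constant, the Berry–Esseen theorem gives
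$$
P\bigl(S>\sigma\sqrt{r/2}\bigr)\ge1-\Phi\bigl(\sqrt{r/2}\bigr)-C2^{-r}\ge\tfrac12e^{-r/2}.
$$
There are at least $c4^r$ copies, so $\mu_\ell\ge c\sqrt r$ for such $r$.

It remains to treat bands with bounded $r_\ell$. Since $2^\ell\le\bar h_n=o(n)$, these have bounded $\ell$ when $n$ is large. For fixed $\ell$, the variable $S$ has a fixed law with unbounded support, and the number of copies tends to infinity. Hence $\mu_\ell\to\infty$. Both remaining claims follow. ∎

*Proof of Theorem 6(b).* All maxima and sums are over the bands with $2^\ell\le\bar h_n$. Apply Lemma 2 with $\eta=\mu_\ell^{-1/(\rho+1)}$ and $p\ge9(\rho+1)$. For large $n$, this is allowed by Lemma 3 and gives
$$
\operatorname{sd}(T_{W_\ell}(\varepsilon))+\|(T_{W_\ell}(\varepsilon)-\mu_\ell)_+\|_p\le C\mu_\ell^{\rho/(\rho+1)}.
$$
Chebyshev's inequality then shows that $Q_\alpha(W_\ell)/\mu_\ell\to1$ uniformly in $\ell$.

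Next,
$$
c_{\alpha_\ell}(\varepsilon;W_\ell)\le\mu_\ell+\alpha_\ell^{-1/p}\bigl[E_\pi(T_{W_\ell}(\varepsilon_\pi)-\mu_\ell)_+^p\bigr]^{1/p}.
$$
For fixed $\xi>0$, Markov's inequality and Lemma 3 give
$$
\sum_\ell P\{c_{\alpha_\ell}(\varepsilon;W_\ell)>(1+\xi)\mu_\ell\}
\le C_\xi\sum_\ell r_\ell^2\mu_\ell^{-9}
\le\frac{C_\xi}{\min_\ell\mu_\ell}\sum_{r\ge1}r^{-2}\to0 .
$$
Finally, Theorem 5 gives $t_\ell\le(1+\eta_n)\,c_{\alpha_\ell}(\varepsilon;W_\ell)$ for all $\ell$ at once, with probability tending to one. ∎
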